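# HÖLDER CONTINUITY OF THE EXPECTED VALUE CONSTRAINT IN GENERIC STOCHASTIC GENERALIZED SEMI-INFINITE PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the expected value constraint of a stochastic generalized semi-infinite programming problem with $n$ decision variables and $s$ random variables. No convexity or constraint qualification is assumed at the lower level. All variables range over compact boxes, the random vector has a bounded density, and an empty index set is given a finite value. For smooth data and almost every polynomial perturbation of the right-hand side of the index constraints, the constraint function is Hölder continuous, with an exponent that depends only on $n$ and $s$. The supremum $\alpha(n,s)$ of the generic exponents satisfies $|1/\alpha(n,s)-(s!\,n)^{1/s}/s|\le 1$ for all $n$ and $s$, and $\alpha(n,1)=1/(n+1)$. For polynomial or real analytic data, the number of random variables needed for generic Lipschitz continuity is $\log_4 n+O(\log\log n)$.

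**Key words:** *stochastic generalized semi-infinite programming, expected value constraint, genericity, Hölder continuity, sublevel set estimate*

**Mathematics Subject Classification:** *90C15, 90C34, 90C31, 14P10*

## 1 Introduction

In a generalized semi-infinite programming (GSIP) problem, the index set of the constraints moves with the decision variable. Ling, Chen, Fukushima and Qi [13] introduced a stochastic GSIP problem and gave it the deterministic form

$$\min_{x}\ E_\omega[f(x,\omega)]\qquad \text{s. t.}\quad V(x):=E_\omega[v(x,\omega)]\le 0, \tag{1.1}$$

where

$$v(x,\omega)=\sup\{g(x,u,\omega)\mid u\in T(x,\omega)\},\qquad T(x,\omega)=\{u\mid h(x,u,\omega)\le 0\}.$$

Here $x\in\mathcal R^n$, $u\in\mathcal R^r$, $\omega\in\mathcal R^s$, and $h$ has $J$ components. Their smoothing method is designed for a finite distribution and a lower level problem with generalized convexity, a unique solution and a constraint qualification.

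Without such assumptions, $v$ can jump when a new component of the index set appears. This is why the feasible set of a GSIP problem need not be closed [11], and its closure for generic data has been described in [7, 8]. Regularity of the lower level at every $x$ cannot in general be restored by a small perturbation, although it is prevalent at almost every $x$ [10].

An average over finitely many scenarios keeps the jumps. In this paper we ask how far an average over a density removes them. Two effects compete. More random variables give more averaging, while more decision variables allow the jump locus to be tuned to higher tangency with the sample space. We show that, for generic data, these two numbers alone give a nearly sharp exponent.

Suppose that $x,u,\omega$ range over compact boxes, that $\omega$ has a bounded density, and that the supremum over an empty index set is given a finite value. Replace $h_j\le0$ by $h_j\le P(\omega)$, where $P$ is a polynomial of degree at most $n$. Our results are as follows.

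1. For $C^\infty$ data and almost every $P$, the function $V$ is Hölder continuous on the whole box, so the feasible set of (1.1) is closed. The supremum $\alpha(n,s)$ of the generic exponents (Definition 2.1) satisfies
$$\left|\frac1{\alpha(n,s)}-\frac{(s!\,n)^{1/s}}{s}\right|\le 1\quad\text{for all }n,s\ge1,\qquad \alpha(n,1)=\frac1{n+1}. \tag{1.2}$$
The dimension $r$ and the number $J$ do not enter. The upper bounds on $\alpha(n,s)$ come from open sets of data, so no other notion of genericity improves them.

2. For polynomial or real analytic data and almost every $P$, the function $V$ is Lipschitz continuous if $s\ge2$ and $n<\frac1{s-1}\binom{2s-3}{s-1}$. Lipschitz continuity fails on an open set of data if $n\ge\binom{2s}{s}-s$. The transition therefore occurs at $s=\log_4n+O(\log\log n)$.

The closest earlier work concerns the special case $V(x)=\operatorname{Prob}\{\psi(x,\omega)\le0\}$ with $\psi$ smooth. Differentiability is classical when $\nabla_\omega\psi$ does not vanish on the zero set [15]. Otherwise one needs sublevel set estimates that are uniform in $x$, a subject that goes back to Arnold's study of generic families [1]. Such estimates are stable under perturbation in two variables [12], but not in three [16]. In any dimension, a nonvanishing derivative of order $m$ gives the uniform exponent $1/m$ [3]. For generic families this is about $(s!\,n)^{-1/s}$ when $n$ is large. Estimate (1.2) gains the factor $s$ and shows that this gain is asymptotically optimal. We do not know an earlier proof of this even in the special case. In (1.1) there is the further difficulty that $\psi$ is replaced by a nonsmooth marginal function with arbitrary singularities.

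Our main step, Proposition 3.2, bounds the gradient of that marginal function from below by a linear system of polynomials of codimension $n$. It is modelled on the generic gradient inequalities of Teissier [14] and Verdier [17]. The linear system is then handled by the degeneration argument of de Fernex, Ein and Mustață [4] and a theorem of Demailly and Kollár [5]. The passage from polynomial to smooth data follows Yomdin's approximation method [18].

Section 2 reduces the problem to the volume of certain level sets, and Section 3 estimates this volume. Section 4 proves the continuity theorems and their sharpness. Section 5 contains final remarks and an example.

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure. The space $\mathcal P$ of real polynomials in $\omega$ of degree at most $n$ carries the Euclidean norm of the coefficients. For $\beta\in\mathbb N^s$, where $\mathbb N=\{0,1,\dots\}$, we put $|\beta|=\sum\beta_i$. We also put $t_+=\max(t,0)$. The constant $C$ may change from line to line.

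## 2 A Level Set Reformulation

Let $X\subset\mathcal R^n$ and $U\subset\mathcal R^r$ be compact boxes, and let $\Omega=[-1,1]^s$. The functions $g$ and $h$ are defined on $X\times U\times\Omega$, and the index variable is restricted to $U$.

**Assumption A.** The random vector $\omega$ has a bounded density on $\Omega$.

We use one of the following two assumptions on the data.

**Assumption B.** The functions $g$ and $h$ are $C^\infty$ on a neighborhood of $X\times U\times\Omega$.

**Assumption C.** The functions $g$ and $h$ are continuous, Lipschitz continuous in $x$ uniformly in $(u,\omega)$, and definable in an o-minimal expansion of the real field.

Assumption C holds for polynomial data and for data that are real analytic near $X\times U\times\Omega$. A reader interested only in polynomial data may read "semialgebraic" for "definable".

After scaling, we may assume $|g|\le1/2$. Put $g_0=\min g$ and $\bar h=\max_jh_j$, and define

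$$w(x,\omega,b)=\max\big\{g_0,\ \sup\{g(x,u,\omega)\mid u\in U,\ \bar h(x,u,\omega)\le b\}\big\}.$$

For $P\in\mathcal P$, let

$$v_P(x,\omega)=w(x,\omega,P(\omega)),\qquad V_P(x)=E_\omega[v_P(x,\omega)].$$

The number $g_0$ matters only where the index set is empty. If the index sets are nonempty, then $V_0$ is the function $V$ in (1.1).

**Definition 2.1.** *The number $\alpha(n,s)$ is the supremum of all $\alpha\in(0,1]$ with the following property. For all $r,J,X,U$, the smooth data $(g,h)$ for which $V_0$ is $\alpha$-Hölder continuous on $X$, with $\omega$ uniform on $\Omega$, are dense in the $C^\infty$ topology.*

We now exchange the roles of the lower level objective and constraints. For $\xi=(\omega,\tau)\in[-1,1]^{s+1}$, let

$$\sigma(x,\xi)=\min\{\bar h(x,u,\omega)\mid u\in U,\ g(x,u,\omega)\ge\tau\}.$$

This function is defined wherever the set on the right is nonempty. Put

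$$\varphi_P(x,\xi)=\sigma(x,\xi)-P(\omega),\qquad S(P,x,t)=\{\xi\mid |\varphi_P(x,\xi)|\le t\}. \tag{2.1}$$

**Lemma 2.1.** *Let $g,h$ be continuous, with $|g|\le1$ and $|g_0|\le1$, and let $t>0$.*

*(1) We have*
$$\int_\Omega\big[w(x,\omega,P(\omega)+t)-w(x,\omega,P(\omega)-t)\big]\,d\omega\le\operatorname{vol}S(P,x,t).$$

*(2) Let $\tilde w$ be defined from data $\tilde g,\tilde h$ with the same $g_0$. If $\tilde g$ and the $\tilde h_j$ at $(x',u,\omega)$ differ from $g$ and the $h_j$ at $(x,u,\omega)$ by at most $t$ for all $u\in U$, then*
$$w(x,\omega,b-t)-t\le\tilde w(x',\omega,b)\le w(x,\omega,b+t)+t.$$

*Proof.* Let $g_0<\tau\le1$. By compactness of $U$, we have $w(x,\omega,b)\ge\tau$ if and only if $\sigma(x,\omega,\tau)$ is defined and at most $b$. Hence $w(x,\omega,b+t)-w(x,\omega,b-t)$ is the measure of the set of these $\tau$ for which $b-t<\sigma(x,\omega,\tau)\le b+t$. Integration gives (1).

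For (2), the index set of $\tilde h$ at level $b$ lies between the index sets of $h$ at levels $b-t$ and $b+t$, and the objectives differ by at most $t$. □

## 3 Volume Estimates for the Level Sets

We first state three known results. For a holomorphic map $F:\mathbb C^s\to\mathbb C^k$, let $c_z(F)$ be the supremum of all $c$ such that $\|F\|^{-2c}$ is integrable near $z$.

**Lemma 3.1** [5, Theorem 0.2]. *Let holomorphic maps $F_i$ converge locally uniformly to $F\not\equiv0$. Let $K$ be compact and let $0<c<\inf_{z\in K}c_z(F)$. Then $\|F_i\|^{-2c}\to\|F\|^{-2c}$ in $L^1$ on a neighborhood of $K$.*

**Lemma 3.2** [9]. *If $F=(z^{\beta^1},\dots,z^{\beta^k})$ consists of nonconstant monomials, then*
$$c_0(F)=\min\Big\{\sum_i y_i\ \Big|\ y\in\mathcal R^s_+,\ y^T\beta^j\ge1,\ j=1,\dots,k\Big\}.$$

**Lemma 3.3** (Yomdin–Gromov; see [2]). *Fix an integer $k$ and a semialgebraic family of subsets of $[-1,1]^s$. There is a constant $C$ such that each member of the family is the union of the images of at most $C$ maps $\Phi:(0,1)^e\to\mathcal R^s$, $e\le s$, of class $C^k$, whose partial derivatives of orders $1,\dots,k$ are bounded by $1$.*

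Our exponents are expressed through the numbers

$$p_s=\min\Big\{\sum_{i=1}^s y_i\ \Big|\ y\in\mathcal R^s_+,\ \ \#\{\beta\in\mathbb N^s\mid y^T\beta<1\}\le n\Big\},\qquad p_0=0. \tag{3.1}$$

The minimum exists because the feasible set is closed and nonempty. We have $p_1=1/n$. Dropping a coordinate shows that $p_{s-1}\le p_s$. Define $\alpha_*$ by

$$\frac1{\alpha_*}=1+\frac{(1-p_{s-1})_+}{p_s}. \tag{3.2}$$

For a subspace $W\subset\mathcal P$, put

$$k_W(\omega)=\max\{|Q(\omega)|\mid Q\in W,\ \|Q\|\le1\}.$$

**Proposition 3.1.** *Let $0<c<p_s$. There is a constant $C$ such that*
$$\operatorname{vol}\{\omega\in\Omega\mid k_W(\omega)\le\lambda\}\le C\lambda^c$$
*for all $\lambda>0$ and all subspaces $W\subset\mathcal P$ of codimension at most $n$. If $s=1$, this also holds for $c=1/n$.*

*Proof.* If $s=1$, then $W$ contains a polynomial of norm one and degree at most $n$. The Remez inequality then gives the exponent $1/n$.

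In general, we may shrink $W$ to codimension exactly $n$. Let $F$ be the polynomial map whose components form an orthonormal basis of $W$. Then $k_W=\|F\|$ on $\mathcal R^s$.

*Step 1: $c_z(F)\ge p_s$ for every $z\in\mathbb C^s$.* Let $I\subset\mathbb C[z]$ be the ideal generated by $W$. Let $d_k$ be the dimension of the image in $\mathbb C[z]/I$ of the polynomials of degree at most $k$. If $I$ is the unit ideal, there is nothing to prove. Otherwise $1=d_0\le\dots\le d_n\le n$, so $d_k=d_{k+1}$ for some $k<n$. The corresponding image is closed under multiplication by the variables, so it is the whole quotient. Thus $\dim\mathbb C[z]/I\le n$.

Translate the given point to $0$. We may assume that $F(0)=0$. Choose positive, rationally independent weights $\gamma_1,\dots,\gamma_s$. The monomials of least weight in the nonzero elements of $I$ span a monomial ideal $\mathfrak a$. The monomials outside $\mathfrak a$ are linearly independent modulo $I$, so there are at most $n$ of them.

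Choose $Q_1,\dots,Q_k\in I$ whose terms of least weight $z^{\beta^1},\dots,z^{\beta^k}$ generate $\mathfrak a$. If $y\ge0$ and $y^T\beta^j\ge1$ for all $j$, then every $\beta$ with $y^T\beta<1$ gives a monomial outside $\mathfrak a$. Hence $y$ is feasible in (3.1), and Lemma 3.2 gives $c_0(z^{\beta^1},\dots,z^{\beta^k})\ge p_s$. Moreover,
$$\eta^{-\gamma^T\beta^j}Q_j(\eta^{\gamma_1}z_1,\dots,\eta^{\gamma_s}z_s)\to z^{\beta^j}\qquad(\eta\downarrow0).$$
For fixed $\eta$, this rescaling does not change $c_0$. Lemma 3.1 therefore gives $c_0(Q_1,\dots,Q_k)\ge p_s$. Since $|Q_j|\le C\|F\|$ near $0$, the claim follows.

*Step 2: a uniform complex estimate.* Fix $c_1\in(c,p_s)$ and a closed ball $K\subset\mathbb C^s$. The maps $F$ under consideration form a compact set. By Step 1 and Lemma 3.1, the integrals $\int_K\|F\|^{-2c_1}$ are bounded uniformly in $F$. Hence
$$\operatorname{vol}\{z\in K\mid\|F(z)\|\le\lambda\}\le C\lambda^{2c_1}. \tag{3.3}$$

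*Step 3: passage to real volume.* Choose $k\ge2$ with $c_1-s/k\ge c$. We may assume that $\eta:=\lambda^{1/k}<1/2$ and that $A=\{\omega\in\Omega\mid\|F(\omega)\|\le\lambda\}$ has positive volume. By Lemma 3.3 and the area formula, there are a chart $\Phi:(0,1)^s\to A$ and a point $\zeta$ with
$$|\det D\Phi(\zeta)|\ge\operatorname{vol}A/C.$$

Let $\tilde\Phi$ be the Taylor polynomial of $\Phi$ at $\zeta$ of degree $k-1$. Take a cube of side $\eta$ in $(0,1)^s$ with a vertex at $\zeta$. On this cube $\|\Phi-\tilde\Phi\|\le C\lambda$, and hence $\|F\circ\tilde\Phi\|\le C\lambda$.

The map $F\circ\tilde\Phi$ is polynomial of bounded degree. By rescaling and equivalence of norms, the same bound holds, with a larger $C$, on the complex polydisc $\Delta$ of radius $\eta$ about $\zeta$. Also, $\tilde\Phi(\Delta)$ lies in a fixed ball $K$. By Bézout's theorem, almost every point has at most $k^s$ preimages under $\tilde\Phi$. The mean value inequality and (3.3) now give
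$$(\pi\eta^2)^s|\det D\Phi(\zeta)|^2\le\int_\Delta|\det D\tilde\Phi|^2\le k^s\operatorname{vol}\tilde\Phi(\Delta)\le C\lambda^{2c_1}.$$
Thus $\operatorname{vol}A\le C\lambda^{c_1-s/k}\le C\lambda^c$. □

In the rest of this section, $\sigma$ is any member of a fixed definable family of real functions on subsets of $\mathcal R^n\times[-1,1]^{s+1}$. Constants are uniform over the family. We use the following standard facts [6].

- First-order formulas preserve definability, and choices can be made definably, also in families.
- A definable map is $C^1$, with locally constant rank, on an open subset of its domain whose complement in the domain is null. A definable null set is nowhere dense.
- In a definable family, subsets of the line have a bounded number of components, and functions of one variable have a bounded number of monotone $C^1$ pieces.

Define $\varphi_P$ and $S(P,x,t)$ by (2.1). Let $S^\circ(P,x,t)$ consist of those $\xi\in S(P,x,t)$ near which $\sigma(x,\cdot)$ is defined and $C^1$. For every $x$, the two sets differ by a null set.

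**Definition 3.1.** *Let $t>0$ and $\Lambda\ge1$. We call $P\in\mathcal P$ $(t,\Lambda)$-regular if, for every $x$, there is a subspace $W\subset\mathcal P$ of codimension at most $n$ such that*
$$k_W(\omega)\le\Lambda\big(\|\nabla_\xi\varphi_P(x,\xi)\|+t\big)\qquad\text{for all }\xi=(\omega,\tau)\in S^\circ(P,x,t). \tag{3.4}$$

**Proposition 3.2.** *In any fixed ball of $\mathcal P$, the polynomials that are not $(t,\Lambda)$-regular have volume at most $C/\Lambda$, where $C$ does not depend on $t$ or $\Lambda$.*

*Proof.* Let $\mathcal B$ be the set in question. All choices below are made definably for all $\sigma$, $t$ and $\Lambda$ at once.

For $P\in\mathcal B$, choose $x(P)$ at which no subspace of codimension at most $n$ satisfies (3.4). After discarding a null set, we may assume that $\mathcal B$ is open and that $x(\cdot)$ is $C^1$ with locally constant rank. Put
$$W(P)=\ker Dx(P).$$
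This subspace has codimension at most $n$, so it violates (3.4). Choose $\xi(P)=(\omega(P),\tau(P))\in S^\circ(P,x(P),t)$ with
$$k_{W(P)}(\omega(P))>\Lambda\big(\|\nabla_\xi\varphi_P(x(P),\xi(P))\|+t\big). \tag{3.5}$$
Put $\theta(P)=\varphi_P(x(P),\xi(P))/t$, so that $|\theta|\le1$. After discarding another null set, $\xi(\cdot)$ and $\theta(\cdot)$ are $C^1$.

Let $P\in\mathcal B$ and $Q\in W(P)$. By the constant rank theorem, there is a $C^1$ curve through $P$, with velocity $Q$, along which $x(\cdot)$ is constant. Differentiating $t\theta$ along this curve requires only the differentiability of $\sigma$ in $\xi$, and gives
$$t\,D\theta(P)Q=\nabla_\xi\varphi_P(x(P),\xi(P))^TD\xi(P)Q-Q(\omega(P)).$$
Consequently,
$$k_{W(P)}(\omega(P))\le\big(\|D\xi(P)\|+\|D\theta(P)\|\big)\big(\|\nabla_\xi\varphi_P(x(P),\xi(P))\|+t\big).$$
Comparison with (3.5) shows that $\|D\xi\|+\|D\theta\|>\Lambda$ on $\mathcal B$.

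On the other hand, $\theta$ and the components of $\xi$ take values in $[-1,1]$. On every line parallel to a coordinate axis of $\mathcal P$, each of them has a bounded number of monotone pieces. Fubini's theorem yields
$$\Lambda\operatorname{vol}\mathcal B\le\int_{\mathcal B}\big(\|D\xi\|+\|D\theta\|\big)\,dP\le C.\qquad\square$$

**Proposition 3.3.** *Suppose that one of the following holds:*

*(a) $0<\alpha<\alpha_*$;  (b) $s=1$ and $\alpha=1/(n+1)$;  (c) $p_{s-1}>1$ and $\alpha=1$.*

*Then there is a constant $C$ such that every $(t,\Lambda)$-regular $P$ satisfies*
$$\sup_x\ \operatorname{vol}S(P,x,t)\le C(\Lambda t)^\alpha.$$

*Proof.* We may assume $2\Lambda t\le1$. Fix $x$, and let $W$ satisfy (3.4). If $s=1$, take $c=1/n$ and $c'=0$. If $s\ge2$, take $0<c'\le c<p_s$ with $c'<p_{s-1}$ and $c'\ne1$.

The function $k_W$ is bounded on $\Omega$ by a constant depending only on $n$ and $s$, so only bounded values of $\lambda$ occur below. For $\lambda\ge2\Lambda t$, let
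$$S_\lambda=\{\xi\in S^\circ(P,x,t)\mid\lambda<k_W(\omega)\le2\lambda\}.$$
By (3.4), we have $\|\nabla_\xi\varphi_P\|\ge\lambda/(2\Lambda)$ on $S_\lambda$. Hence, at each point of $S_\lambda$, some partial derivative satisfies $|\partial_i\varphi_P|\ge\delta:=\lambda/(2\Lambda\sqrt{s+1})$.

On a line parallel to the $i$th axis, the points of $S^\circ(P,x,t)$ with $|\partial_i\varphi_P|\ge\delta$ form a bounded number of intervals. On each interval $\varphi_P$ is monotone and $|\varphi_P|\le t$, so its length is at most $2t/\delta$.

Next, the projection of $S_\lambda$ along any coordinate axis has volume at most $C\lambda^{c'}$. For the $\tau$ axis, this follows from Proposition 3.1, since $c'\le c$. For the $\omega_i$ axis, it is trivial if $s=1$. If $s\ge2$, let $W_i$ consist of the polynomials in $W$ that do not involve $\omega_i$. This subspace has codimension at most $n$ among the polynomials of degree at most $n$ in the other $s-1$ variables. Since $k_{W_i}\le k_W$, Proposition 3.1 in dimension $s-1$ gives the bound.

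Fubini's theorem now gives $\operatorname{vol}S_\lambda\le C\Lambda t\,\lambda^{c'-1}$. We sum over $\lambda=2^j\lambda_0$, where $\lambda_0\ge2\Lambda t$, and apply Proposition 3.1 to the remaining set $\{k_W\le\lambda_0\}$. This yields
$$\operatorname{vol}S(P,x,t)\le C\lambda_0^{c}+C\Lambda t\,\lambda_0^{-(1-c')_+}.$$
If $c'<1$, take $\lambda_0=(2\Lambda t)^{1/(1+c-c')}$. If $c'>1$, take $\lambda_0=2\Lambda t$. In both cases the bound is $C(\Lambda t)^{c/(c+(1-c')_+)}$.

For $s=1$, this exponent is $1/(n+1)=\alpha_*$. For $s\ge2$, it tends to $\alpha_*$ as $c\uparrow p_s$ and $c'\uparrow p_{s-1}$. It equals $1$ if $c'>1$. □

## 4 Hölder Continuity and Its Sharpness

We prove estimates of the form

$$\int_\Omega|v_P(x',\omega)-v_P(x,\omega)|\,d\omega\le C\|x'-x\|^\alpha\qquad\text{for all }x,x'\in X, \tag{4.1}$$

where $C$ may depend on the data, on $P$ and on $\alpha$. Under Assumption A, (4.1) implies that $V_P$ is $\alpha$-Hölder continuous. Since $v_P$ is bounded, it suffices to prove (4.1) for small $\|x'-x\|$.

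**Theorem 4.1.** *Suppose that Assumption C holds. There is a nowhere dense null set $\mathcal N\subset\mathcal P$ such that, for every $P\notin\mathcal N$, estimate (4.1) holds for all $0<\alpha<\alpha_*$. It also holds with $\alpha=1/(n+1)$ if $s=1$, and with $\alpha=1$ if $p_{s-1}>1$.*

*Proof.* The function $\sigma$ of Section 2 is definable. For fixed $P$ and $\Lambda$, the set of $t>0$ for which $P$ is $(t,\Lambda)$-regular is therefore a finite union of points and intervals. It either contains all small $t$ or contains no small $t$.

Let $\mathcal N_\Lambda$ be the set of $P$ for which the second alternative holds. By Proposition 3.2 and Fatou's lemma, its volume in any fixed ball is at most $C/\Lambda$. Hence $\mathcal N=\bigcap_{\Lambda\ge1}\mathcal N_\Lambda$ is null. It is also definable, and hence nowhere dense.

Let $P\notin\mathcal N$. For some $\Lambda$, the polynomial $P$ is $(t,\Lambda)$-regular for all small $t$. Put $t=\ell\|x'-x\|$, where $\ell>0$ is a Lipschitz constant of the data in $x$. By Lemma 2.1(2), both $v_P(x,\omega)$ and $v_P(x',\omega)$ lie between $w(x,\omega,P(\omega)-t)-t$ and $w(x,\omega,P(\omega)+t)+t$. By Lemma 2.1(1), the left side of (4.1) is at most $Ct+\operatorname{vol}S(P,x,t)$. Proposition 3.3 gives the assertions. □

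**Theorem 4.2.** *Suppose that Assumption B holds. For almost every $P\in\mathcal P$, estimate (4.1) holds for all $0<\alpha<\alpha_*$.*

*Proof.* Fix a ball in $\mathcal P$, an integer $k$ and $\alpha_1\in(0,\alpha_*)$. Put $N=n+r+s$.

For $t=2^{-l}$, divide $X$, $U$ and $\Omega$ into boxes of side at most $t^{1/k}$. This gives $M\le Ct^{-N/k}$ product boxes $\kappa=X_\kappa\times U_\kappa\times\Omega_\kappa$. On each $\kappa$, replace $g$ and $h$ by Taylor polynomials of degree $k-1$, with error at most $Ct$.

Let $w_\kappa$, $\sigma_\kappa$ and $S_\kappa$ be the objects of Section 2 for these polynomial data on $\kappa$, with the original $g_0$. For large $l$, Lemma 2.1 applies to them, with $\Omega_\kappa$ in place of $\Omega$. All the functions $\sigma_\kappa$, for all $l$, belong to one semialgebraic family.

Choose $C_1$ so that, whenever $(x,u,\omega)\in\kappa$ and $\|x'-x\|\le t$, the original data at $(x',u,\omega)$ differ from the polynomial data at $(x,u,\omega)$ by at most $t_1:=C_1t$. Put $\Lambda=t^{-(N+1)/k}$.

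By Proposition 3.2, the polynomials in the ball that fail to be $(t_1,\Lambda)$-regular for some $\sigma_\kappa$ have volume at most $CM/\Lambda\le Ct^{1/k}$. This bound is summable over $l$. By the Borel–Cantelli lemma, almost every $P$ is $(t_1,\Lambda)$-regular for all $\sigma_\kappa$ once $l$ is large.

Fix such a $P$, and let $t/2<\|x'-x\|\le t$. Consider the boxes $\kappa$ with $x\in X_\kappa$ and $\omega\in\Omega_\kappa$. Their factors $U_\kappa$ cover $U$. By Lemma 2.1(2), both $v_P(x,\omega)$ and $v_P(x',\omega)$ lie between
$$\max_\kappa w_\kappa(x,\omega,P(\omega)-t_1)-t_1\quad\text{and}\quad\max_\kappa w_\kappa(x,\omega,P(\omega)+t_1)+t_1.$$
The difference of the two maxima is at most the sum of the individual differences, which are nonnegative. By Lemma 2.1(1) and Proposition 3.3, the left side of (4.1) is at most
$$Ct+\sum_\kappa\operatorname{vol}S_\kappa(P,x,t_1)\le Ct+CM(\Lambda t)^{\alpha_1}\le Ct^{\alpha_1-(2N+1)/k}.$$
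The theorem follows by taking countably many balls, integers $k$ and exponents $\alpha_1$. □

**Corollary 4.1.** *Suppose that Assumption A and either Assumption B or Assumption C hold. For almost every $P$, the set $\{x\in X\mid V_P(x)\le0\}$ is compact. If it is nonempty, every lower semicontinuous objective attains its minimum on it.*

*Proof.* By Theorems 4.1 and 4.2, $V_P$ is continuous on $X$. □

We now construct open sets of data with limited regularity. One index variable and one index constraint suffice.

**Theorem 4.3.** *Let $m>s$ and $n\ge\binom{m+s-1}{s}-s$. Let $X=[-1,1]^n$, $U=[-2,2]$ and $J=1$, and let $\omega$ be uniform on $\Omega$. There are polynomial data such that, for all smooth data in a $C^{m+2}$ neighborhood of them, every index set is nonempty and $V_0$ is not $\alpha$-Hölder continuous for any $\alpha>s/m$.*

*Proof.* Let $B$ consist of all $\beta\in\mathbb N^s$ with $|\beta|<m$, except the $s$ exponents of $\omega_1^{m-1},\dots,\omega_s^{m-1}$. Then $\#B\le n$, and $0\in B$ because $m\ge2$. Label $\#B$ coordinates of $x$ as $x_\beta$, $\beta\in B$, and let $e$ be the unit vector of the coordinate $x_0$. Put
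$$\psi(x,\omega)=\frac1{10(n+s)}\Big(\sum_{i=1}^s\omega_i^m+\sum_{\beta\in B}x_\beta\omega^\beta\Big),\qquad\chi(u)=\frac{2+3u-u^3}{4},$$
$$g=u,\qquad h=(u^2-1)^2+\chi(u)\Big(\psi(x,\omega)+\frac1{10}\Big)-\frac1{10}. \tag{4.2}$$
Note that $|\psi|\le1/10$ and that $0\le\chi\le1$ on $U$. Let $I_\pm=\pm[3/4,5/4]$. Direct calculation gives the following properties, all of which persist under small perturbations.

- We have $h>0$ outside the interiors of $I_\pm$, and $h<0$ at $u=-1$.
- We have $\partial_u^2h>0$ on $I_\pm$, and $\partial_ug>0$.
- The derivative of $h$ in the direction $e$ is at least some $c>0$ on $I_+$.
- The values of $g$ on $I_+$ exceed its values on $I_-$ by more than $1$.

Thus $T(x,\omega)\cap I_-$ is a nonempty interval whose right endpoint is a simple zero of $h$. The maximum of $g$ on this interval is therefore Lipschitz continuous in $x$.

The set $T(x,\omega)\cap I_+$ is nonempty exactly when
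$$\mu(x,\omega):=\min_{u\in I_+}h(x,u,\omega)\le0.$$
For the data (4.2), the minimizer is $u=1$ and $\mu=\psi$. For nearby data, the implicit function theorem shows that $\mu$ is smooth and $C^m$ close to $\psi$.

Set the unlabelled coordinates of $x$ to zero. The map
$$\big((x_\beta)_{\beta\in B},\,\omega\big)\mapsto\big(\partial_\omega^\beta\psi(x,\omega)\big)_{|\beta|<m}$$
vanishes at the origin and has an invertible derivative there. Indeed, $x_\beta$ controls the component $\beta$, and $\omega_i$ controls the component $\partial_{\omega_i}^{m-1}\psi$. Hence the corresponding map for $\mu$ has a zero $(\bar x,\bar\omega)$ near the origin. By Taylor's theorem,
$$|\mu(\bar x,\omega)|\le C\|\omega-\bar\omega\|^m.$$

Let $x^\pm=\bar x\pm te$ with $t>0$ small. Then $T(x^+,\omega)\cap I_+\subset T(x^-,\omega)\cap I_+$. Together with the Lipschitz continuity on $I_-$, this gives
$$v(x^-,\omega)\ge v(x^+,\omega)-Ct\qquad\text{for all }\omega.$$
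Moreover, $\mu(x^-,\omega)\le\mu(\bar x,\omega)-ct$ and $\mu(x^+,\omega)\ge\mu(\bar x,\omega)+ct$. Hence $\mu(x^-,\omega)<0<\mu(x^+,\omega)$ on a ball about $\bar\omega$ of radius proportional to $t^{1/m}$. On this ball $v(x^-,\omega)\ge v(x^+,\omega)+1$. Therefore, for some $c_1>0$,
$$V_0(x^-)-V_0(x^+)\ge c_1t^{s/m}-Ct.$$
Since $s/m<1$, the assertion follows. □

**Theorem 4.4.** *Let $n,s\ge1$.*

*(1) We have $\alpha(n,1)=1/(n+1)$ and*
$$\frac{(s!\,n)^{1/s}}{s}-\frac{s+1}{2s}<\frac1{\alpha(n,s)}\le\frac{(s!\,n)^{1/s}}{s}+1.$$

*(2) If Assumptions A and C hold, $s\ge2$ and $n<\frac1{s-1}\binom{2s-3}{s-1}$, then $V_P$ is Lipschitz continuous for all $P$ outside a nowhere dense null set.*

*(3) If $n\ge\binom{2s}s-s$ and $\omega$ is uniform on $\Omega$, there are polynomial data for which $V_P$ is not Lipschitz continuous for any sufficiently small $P$.*

*Proof.* (1) Put $R=(s!\,n)^{1/s}$, and let $y$ attain the minimum in (3.1). The cubes $\beta+[0,1)^s$ with $y^T\beta<1$ cover the simplex $\{z\ge0\mid y^Tz<1\}$. Comparing volumes and using the arithmetic–geometric mean inequality, as in [4], we obtain
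$$n\ge\frac1{s!\prod_iy_i}\ge\frac{s^s}{s!\,p_s^s}.$$
Thus $1/p_s\le R/s$. Theorem 4.2 gives $\alpha(n,s)\ge\alpha_*$, and (3.2) yields $1/\alpha(n,s)\le1+R/s$.

For the other inequality, let $m=\lfloor R-(s-1)/2\rfloor$. If $m\le s$, then $1/\alpha(n,s)\ge1\ge m/s$. If $m>s$, then
$$\binom{m+s-1}{s}\le\frac{(m+(s-1)/2)^s}{s!}\le n,$$
and Theorem 4.3 again gives $1/\alpha(n,s)\ge m/s$. It remains to note that $m>R-(s+1)/2$.

For $s=1$, we have $\alpha_*=1/(n+1)$, and Theorem 4.3 applies with $m=n+1$.

(2) Put $d=s-1$, and let $y\in\mathcal R^d_+$ satisfy $\sum y_i\le1$. If $\beta\in\mathbb N^d$ and $|\beta|<d$, then the average of $y^T\beta'$ over the $d$ cyclic shifts $\beta'$ of $\beta$ is less than $1$. So each cyclic orbit in $\{|\beta|<d\}$ contains a point with $y^T\beta<1$. There are at least $\frac1d\binom{2d-1}{d}>n$ such orbits. Hence $y$ is infeasible in (3.1), so $p_{s-1}>1$, and Theorem 4.1 applies.

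(3) Take $m=s+1$ in Theorem 4.3. □

The two bounds on $n$ in (2) and (3) both equal $4^s$ up to factors polynomial in $s$. This gives the threshold $s=\log_4n+O(\log\log n)$ stated in Section 1.

## 5 Final Remarks

For generic data and a bounded density, the expected value formulation of [13] has a closed feasible set without convexity or a constraint qualification at the lower level. The guaranteed exponent depends only on $n$ and $s$, although the Hölder constant depends on the data. Since (4.1) is an $L^1$ estimate, the continuity results remain valid when the expectation is replaced by a risk functional that is Lipschitz continuous on $L^1$, such as the conditional value-at-risk.

Two points are left open. For $s\ge2$, we have not determined $\alpha(n,s)$ exactly in general. For data that are only $C^\infty$, the range in Theorem 4.4(2) gives every exponent below $1$, but we have not proved Lipschitz continuity.

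We close with the smallest case.

**Example.** Take $n=s=1$ and $m=2$ in (4.2), so that $\psi=(\omega^2+x)/20$.

(1) Suppose that the distribution is concentrated at $\omega=0$. Then $v\ge1$ for $x\le0$ and $v\le-3/4$ for $x>0$. The feasible set is $(0,1]$, and the problem of minimizing $x$ has no solution.

(2) Suppose that $\omega$ is uniform on $[-1,1]$. For $x<0$, the right component of the index set is present with probability $\sqrt{-x}$. The function $V$ is continuous, and $V(x)-V(0)$ has the exact order $\sqrt{-x}$ as $x\uparrow0$. This is the exponent $\alpha(1,1)=1/2$.

For $n=1$, formula (3.1) gives $p_s=s$. Hence two random variables generically give every exponent below $1$, and three give Lipschitz continuity under Assumption C. Under the same assumption, Theorem 4.4(2) shows that ten random variables generically give Lipschitz continuity for every $n\le2701$.
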